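# The Price of Safe Transfer in Locally Private Nonparametric Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auxiliary data can reduce the regret of a locally private nonparametric contextual bandit without limit, provided that the sources and the target share their reward functions (Ma et al., 2025). We ask how much of this gain remains for a policy that must keep a target-only guarantee when that assumption fails. For guarantees down to within a logarithmic factor of the target-only minimax rate, we determine the trade-off up to constants, uniformly in the horizon $n$, the number of arms $K$ and the privacy budget $\varepsilon$. When $\varepsilon\le1$, the strongest of these guarantees forces regret of order $\varepsilon^{-1}\sqrt{Kn/\log n}$, even with unlimited, correctly specified auxiliary data. The order depends on neither the dimension nor the margin exponent. The lower bound rests on an inequality for interactive private testing in which the learner pays for exploration rather than for users. We attain it with a randomized audit that makes any jump-start policy safe.

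*Keywords:* local differential privacy, contextual multi-armed bandit, negative transfer, Pareto frontier

## 1 Introduction

Contextual bandits often run on sensitive covariates. Local differential privacy (LDP) protects these by having each user randomize their record before it reaches the server (e.g. Duchi et al., 2018). The protection is costly, because the server cannot tell which context produced a reward (e.g. Chen and Rakhlin, 2025; Richard, 2026). This makes data from related populations especially attractive.

Building on Perchet and Rigollet (2013) and Cai et al. (2024), Ma et al. (2025) quantified the value of such data. Consider Lipschitz rewards on $[0,1]^d$, margin exponent $\beta$, a fixed number of arms and privacy budgets at most one. Up to logarithmic factors, their minimax regret under covariate shift is

$$
n\,(n\varepsilon^2+n_{\rm aux})^{-\frac{1+\beta}{2+2d}},\tag{1}
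$$

where $n_{\rm aux}$ is an effective auxiliary sample size. This tends to zero as $n_{\rm aux}$ grows. It requires every source to have exactly the target's reward functions. Their jump-start scheme eliminates arms permanently on the evidence of the sources, so a misspecified source can cause linear regret. In their experiments, they attribute a persistent loss to arms wrongly removed during the jump-start. A natural improvement would be a policy that attains (1) under covariate shift and the target-only rate otherwise.

Without covariates, guarantees of this kind leave little room. Lattimore (2015) showed that worst-case regret $B$ against one favoured arm forces regret of order $nK/B$ against another. Cheung and Lyu (2024) showed that, without a known bound on the bias of offline data, no policy can both improve on UCB and retain its guarantee. Prevost et al. (2026) examine what happens when such a bound is wrong. Related trade-offs arise in contextual pricing (Zhang et al., 2025), model selection (Marinov and Zimmert, 2021) and adaptation to smoothness (Locatelli and Carpentier, 2018; Gur et al., 2022). To our knowledge, the trade-off has not been determined for locally private nonparametric bandits.

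We therefore ask three questions. *(i) Can the rate (1) be kept by a policy that is protected against misspecified sources? (ii) If not, what does protection cost, and how does privacy affect the cost? (iii) Can a given jump-start be protected at that cost?*

Our contributions are as follows. *(i)* We prove a lower bound on the regret that a protected policy suffers even when it is handed an optimal decision rule. This answers the first question in the negative. *(ii)* We construct an audit that matches the bound up to constants, for all $K$ and all $\varepsilon\in(0,\infty]$. It also benefits from rules that are only approximately optimal. *(iii)* We deduce that, up to logarithmic factors, protection caps the effective sample size in (1) at $(n\varepsilon^2)^{(1+d)/(1+\beta)}$ and has no other effect. A polynomial gain from transfer therefore survives without any known bound on the bias.

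Section 2 treats an arbitrary untrusted decision rule, Section 3 treats auxiliary data, and Section 4 concludes. All proofs are in the supplement that follows the references.

**Notation.** Write $[K]=\{1,\dots,K\}$, $a\wedge b=\min(a,b)$ and $a\vee b=\max(a,b)$. Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, depend only on the class parameters $d,\beta,C_L,C_\beta,\underline c,\overline c$ introduced below. We assume $n\ge3$ and $K\ge2$, and put

$$
\omega=\frac{e^\varepsilon}{(e^\varepsilon-1)^2},\qquad v(h)=h^{-2-d}+\omega h^{-2-2d}.
$$

Thus $\omega\asymp\varepsilon^{-2}$ for $\varepsilon\le1$, $\omega\asymp e^{-\varepsilon}$ for $\varepsilon\ge1$, and $\omega=0$ for $\varepsilon=\infty$.

## 2 Locally Private Bandits with Untrusted Advice

### 2.1 Preliminaries

**Contextual bandits.** Users are i.i.d. draws $(X,Y^{(1)},\dots,Y^{(K)})$ from a law $\mathrm P$ on $[0,1]^d\times[0,1]^K$. Let $f_k(x)=\mathbb E[Y^{(k)}\mid X=x]$ and $\Delta_k=\max_{k'}f_{k'}-f_k$. A *rule* $\mu$ assigns a distribution $\mu(\cdot\mid x)$ over arms to each context. Its regret per round is

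$$
\eta(\mu)=\int\sum_k\mu(k\mid x)\Delta_k(x)\,d\mathrm P_X(x).
$$

**Privacy.** Let $\mathcal F_{t-1}$ be the server's history, consisting of its random seeds and the messages received before round $t$. As a function of $\mathcal F_{t-1}$, the server publishes a rule $\pi_t$ and a channel $\mathsf M_t$. The channel satisfies $\mathsf M_t(S\mid z)\le e^\varepsilon\mathsf M_t(S\mid z')$ for all $S,z,z'$. User $t$ draws $A_t\sim\pi_t(\cdot\mid X_t)$ and sends one message from $\mathsf M_t(\cdot\mid X_t,A_t,Y_t^{(A_t)})$. This is the sequentially interactive model of Ma et al. (2025). We denote the class of such policies by $\Pi(\varepsilon)$ and the regret by $R_n(\pi)=\sum_{t\le n}\eta(\pi_t)$.

### 2.2 Minimax Optimal Regret Bound

Let $\Lambda(K,\beta)$ consist of the laws satisfying the following assumptions.

**Assumption 2.1 (Smoothness).** Each $f_k$ is $C_L$-Lipschitz in the Euclidean norm.

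**Assumption 2.2 (Bounded density).** $\mathrm P_X$ has a density on $[0,1]^d$ with values in $[\underline c,\overline c]$, where $0<\underline c\le1\le\overline c$.

**Assumption 2.3 (Margin).** Let $g(x)$ be the smallest positive value among $\Delta_1(x),\dots,\Delta_K(x)$, or zero if there is none. Then $\mathrm P_X(0<g\le t)\le C_\beta t^\beta$ for all $t>0$.

These are the assumptions of Ma et al. (2025), with their condition on balls written in terms of a density. Throughout we take

$$
0<\beta\le1,\qquad\beta<d.
$$

The first restriction is natural under Assumption 2.2. With two arms, a sign change of $f_1-f_2$ forces $\mathrm P_X(0<g\le t)\ge ct$ for some $c>0$ and all small $t$, so $\beta>1$ makes one arm optimal everywhere (cf. Rigollet and Zeevi, 2010). The second restriction excludes only $d=\beta=1$, where the target-only rate in (1) is already $\sqrt n/\varepsilon$.

**Definition 2.4 (Safety).** A policy $\pi\in\Pi(\varepsilon)$ is *$r$-safe* if $\mathbb E R_n(\pi)\le nr$ for every $\mathrm P\in\Lambda(K,\beta)$.

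Suppose that the server is given a rule $\mu$, called the *advice*, and wants small regret when $\eta(\mu)$ is small. The cost of remaining $r$-safe is governed by

$$
\Psi(r)=K\left\{r^{-\frac{1+d-\beta}{1+d}}+\omega\,r^{-\frac{1+d}{1+\beta}}\right\}.\tag{2}
$$

**Theorem 2.5 (Lower bound).** *There are constants $c>0$ and $r_0\in(0,1]$ such that the following holds for all $\varepsilon\in(0,\infty]$ and $0<r\le r_0$. There is a law $\mathrm P_0\in\Lambda(K,\beta)$, with uniform covariates and with arm 1 optimal everywhere, under which every $r$-safe policy satisfies*

$$
\mathbb E R_n(\pi)\ge c\,\{\Psi(r)\wedge nr\}.
$$

The law $\mathrm P_0$ does not depend on the policy. The bound therefore holds even for a policy that is given a complete description of $\mathrm P_0$ as advice.

For the upper bound, define

$$
r_n=\left\{\Big(\frac{K\log n}{n}\Big)^{\frac1{2+d}}\vee\Big(\frac{\omega K\log n}{n}\Big)^{\frac1{2+2d}}\right\}^{1+\beta}.
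$$

If $r_n\le r\le1$ and $h=r^{1/(1+\beta)}$, a termwise comparison using $\beta<d$ gives

$$
\Psi(r)\le Kv(h)\,r\le 2nr/\log n.\tag{3}
$$

**Theorem 2.6 (Upper bound).** *There is a constant $C_1\ge1$ such that, for every advice $\mu$, every $\varepsilon\in(0,\infty]$ and every $r\in[r_n,1]$, Algorithm 1 belongs to $\Pi(\varepsilon)$ and satisfies*

$$
\mathbb E R_n(\pi)\le C_1\big\{n\,(\eta(\mu)\wedge r)+\Psi(r)\big\}\qquad\text{for all }\mathrm P\in\Lambda(K,\beta).
$$

*In particular, it is $3C_1r$-safe.*

Apply Theorem 2.5 with the advice "always pull arm 1", and Theorem 2.6 with $r/(3C_1)$ in place of $r$. For $3C_1r_n\le r\le r_0$, this gives the frontier

$$
\sup_\mu\ \inf_{\pi\ r\text{-safe}}\ \sup_{\mathrm P\in\Lambda(K,\beta):\ \eta(\mu)=0}\mathbb E R_n(\pi)\ \asymp\ \Psi(r).\tag{4}
$$

There is no logarithmic gap in (4), and no gap in $K$ or $\varepsilon$.

For $\varepsilon\le1$ the second term of (2) dominates, and

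$$
\Psi(r_n)\asymp\frac1\varepsilon\sqrt{\frac{Kn}{\log n}}.\tag{5}
$$

Both $d$ and $\beta$ cancel. Apart from the logarithm, (5) is the minimax regret of a locally private $K$-armed bandit *without covariates* (see Basu et al., 2019). The target-only guarantee in Theorem 2.6 of Ma et al. (2025) corresponds to $r\asymp\{K^2\log n/(n\varepsilon^2)\}^{(1+\beta)/(2+2d)}$. By (4), the price of keeping that guarantee is of exact order $\varepsilon^{-1}\sqrt{n/\log n}$.

The cancellation is due to privacy. The table gives exponents of $n$ for fixed $K$ and $\varepsilon$, at $r\asymp r_n$.

| | No advice | Optimal advice, safe policy |
|---|---|---|
| $\varepsilon\le1$ | $1-\frac{1+\beta}{2+2d}$ | $\frac12$ |
| $\varepsilon=\infty$ | $1-\frac{1+\beta}{2+d}$ | $\frac{(1+\beta)(1+d-\beta)}{(1+d)(2+d)}$ |

Without privacy, the exponent of the price tends to zero as $d$ grows. With privacy, it stays at $1/2$. The two terms of (2) also come from different ways in which advice can be wrong. The non-private term comes from one wide bump at an unknown location. The private term comes from many narrow bumps with unknown signs.

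### 2.3 Upper Bound Methodology

#### 2.3.1 Overview

The policy follows the advice except in a sparse random tree of bins. In those bins it compares advised arms with their competitors, at successively finer resolutions. If it confirms that an advised arm is suboptimal, it raises an alarm and learns from scratch.

Increasing $r$ by a factor less than four, we assume that $r=2^{-L(1+\beta)}$ for an integer $L\ge0$. For $0\le\ell\le L$, the *level-$\ell$ bins* are the dyadic cubes of side $h_\ell=2^{-\ell}$. We write $B_\ell(x)$ for the one containing $x$. Set

$$
H=1+\lceil\log_2n\rceil,\qquad N_\ell=\lceil C_Nv(h_\ell)\rceil,\qquad\tau=\overline c\,(2C_L\sqrt d+1)+1,
$$

where $C_N$ is the constant of Lemma S.3.

#### 2.3.2 Sampling Bins

Before the first round, draw i.i.d. *probes* $(x_i,a_i)$ for $1\le i\le1/r$, with $x_i$ uniform on the cube and $a_i\sim\mu(\cdot\mid x_i)$. Probes are simulated by the server and use no data. Level $\ell$ retains the probes with $i\le h_\ell/r$, so their number halves from one level to the next.

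A level-$\ell$ bin $B$ is *audited* if it contains a retained probe. The arms of its retained probes are *marked* in $B$. Let $i(B)$ be the smallest index of a probe in $B$. The *reference arm* and the *confidence level* of an audited bin are

$$
a(B)=a_{i(B)},\qquad\lambda(B)=1+\Big\lfloor\log_2\frac{h_\ell}{r\,i(B)}\Big\rfloor .
$$

Put $\lambda(B)=0$ for the other bins.

#### 2.3.3 Estimating Reward Functions

At level $\ell$, a user with context $X$ and reward $Y$ draws $W\sim\mathrm{Bernoulli}(Y)$. The user then sends independent bits $Z_B$, one for each level-$\ell$ bin. The bit $Z_B$ has mean $1/2$ if $X\in B$ and $W=1$, and mean $q=1/(e^\varepsilon+1)$ otherwise. This is the optimized unary encoding of Wang et al. (2017).

Let $\bar Z_B$ be the average of $Z_B$ over rounds in which the rule prescribes arm $k$ throughout $B$. We use

$$
\hat\theta_k(B)=\frac{\bar Z_B-q}{(1/2-q)h_\ell^d}\quad\text{to estimate}\quad\theta_k(B)=h_\ell^{-d}\int_Bf_k\,d\mathrm P_X.\tag{6}
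$$

#### 2.3.4 Comparing Arms

All arms are active at the root, and an audited bin inherits the arms that remain active in its parent. In an audited level-$\ell$ bin $B$, each active arm $k\ne a(B)$ is the *challenger* in one *duel*.

A duel consists of blocks. A block prescribes $k$ throughout $B$ for $N_\ell$ rounds, and then $a(B)$ for $N_\ell$ rounds. Let $\hat D_s=\hat\theta_k(B)-\hat\theta_{a(B)}(B)$, computed from the first $s$ blocks of this duel. Call $\hat D_s$ *suspicious* if

$$
\hat D_s>\tau h_\ell,\qquad\text{or}\qquad k\text{ is marked in }B\text{ and }\hat D_s<-\tau h_\ell.
$$

The duel stops at the first $s\in[\lambda(B),H]$ for which $\hat D_s$ is not suspicious. Arm $k$ is then removed if $\hat D_s<-\tau h_\ell$. If there is no such $s$, the duel ends after block $H$ and raises an *alarm*.

A marked arm is never removed, and an arm marked in a bin is marked in its parent. Marked arms are therefore always active.

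#### 2.3.5 Learning from Scratch

The *fallback* is successive elimination on dyadic bins, in the manner of Perchet and Rigollet (2013). It starts with all arms active and runs through the levels $0,\dots,L$ in *all* bins. Level $\ell$ has $K$ slots of $HN_\ell$ rounds. In slot $k$, a bin plays $k$ if it is active there, and any active arm otherwise. At the end of the level, $k$ is removed from $B$ if $\hat\theta_{k'}(B)-\hat\theta_k(B)>\tau h_\ell$ for some active $k'$, each estimate being computed from its own slot. After level $L$, each bin plays any active arm.

#### 2.3.6 Summary and discussions

> **Algorithm 1: Audited advice under LDP**
>
> **Input:** advice $\mu$, level $r$, budget $\varepsilon$, horizon $n$. The procedure halts after round $n$.
>
> 1. Draw the probes.
> 2. For $\ell=0,\dots,L$:
>    - Run $K$ slots of $2HN_\ell$ rounds. In slot $k$, all duels with challenger $k$ run simultaneously in their bins. Wherever no duel is running, users follow $\mu$.
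>    - If an alarm was raised at this level, switch permanently to the fallback.
> 3. If no alarm was raised, follow $\mu$.

Halving the probes while refining the resolution is a form of Levin's economical work investment strategy from property testing (see Goldreich, 2014). Three further choices remove logarithmic factors. Every challenger faces a single reference arm, which avoids a union bound over arms. The level $\lambda(B)$ gives high confidence only to bins that contain early probes. Finally, a duel is prolonged only while the advice looks wrong, so confirming alarms costs little when the advice is right.

## 3 Auxiliary Data Source: A Safe Jump-start

### 3.1 Preliminaries

Source $m\in[M]$ holds $n_m$ i.i.d. records of context, arm and reward, logged under a fixed behavior policy $\pi^{\mathrm Q_m}$. Each record is queried once through an $\varepsilon_m$-LDP channel before the target users arrive. As in Ma et al. (2025), coverage is described by

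$$
\mathrm Q_{m,X}(\mathrm{Ball}(x,s))\ge C_\gamma s^{\gamma_m}\mathrm P_X(\mathrm{Ball}(x,s)),\qquad\pi^{\mathrm Q_m}(k\mid x)\ge\kappa_m/K,\tag{7}
$$

for all $x$, $k$ and $s\in(0,1]$. Here $0<C_\gamma\le1$, $\gamma_m\ge0$ and $\kappa_m\in[0,1]$.

**Distribution shift.** We allow a source to have its own reward functions $f_k^{\mathrm Q_m}$, and put $\zeta=\max_{m,k}\|f_k^{\mathrm Q_m}-f_k\|_\infty$. The covariate shift class $\Lambda(K,\beta,\gamma,\kappa)$ consists of the instances with $\mathrm P\in\Lambda(K,\beta)$, with (7), and with common conditional reward laws. On this class $\zeta=0$. A transfer policy is *$r$-safe* if its expected regret is at most $nr$ for all $\mathrm P\in\Lambda(K,\beta)$ and *all* source laws.

In this section $\varepsilon,\varepsilon_1,\dots,\varepsilon_M\le1$, and constants may also depend on $K,M,\gamma,C_\gamma$. Define

$$
\alpha=\frac{1+\beta}{2+2d},\qquad n_{\rm aux}=\sum_{m=1}^M(\kappa_m^2n_m\varepsilon_m^2)^{\frac{1+d}{1+d+\gamma_m}}.
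$$

### 3.2 Minimax Optimal Regret Bound

**Theorem 3.1 (Lower bound).** *For $r_n\le r\le r_0$, every $r$-safe transfer policy satisfies*

$$
\sup_{\Lambda(K,\beta,\gamma,\kappa)}\mathbb ER_n(\pi)\gtrsim n(n\varepsilon^2+n_{\rm aux})^{-\alpha}+\varepsilon^{-2}r^{-\frac{1+d}{1+\beta}}.
$$

The first term is the lower bound of Ma et al. (2025, Theorem 3.3). The second is new, and it does not depend on the sources.

**Theorem 3.2 (Upper bound).** *For $3C_1r_n\le r\le1$, there is an $r$-safe transfer policy, not depending on $\zeta$, such that whenever $\mathrm P\in\Lambda(K,\beta)$ and (7) holds,*

$$
\mathbb ER_n(\pi)\lesssim n\Big(\frac{n\varepsilon^2}{\log n}+n_{\rm aux}\Big)^{-\alpha}+\varepsilon^{-2}r^{-\frac{1+d}{1+\beta}}+n(\zeta^{1+\beta}\wedge r).
$$

Take $r\asymp r_n$. Up to logarithmic factors, the minimax regret of safe policies under covariate shift is then

$$
n\Big\{(n\varepsilon^2+n_{\rm aux})\wedge(n\varepsilon^2)^{\frac{1+d}{1+\beta}}\Big\}^{-\frac{1+\beta}{2+2d}}.\tag{8}
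$$

Below the cap, the rate (1) can be made safe at no cost in order. Polynomially above the cap, any policy attaining (1) does polynomially worse than target-only learning for some misspecified source. For example, let $d=3$ and $\beta=\varepsilon=1$. Safe transfer lowers the regret from $n^{3/4}$ to $n^{1/2}$, reaches that value at $n_{\rm aux}=n^2$, and cannot go further.

### 3.3 Upper Bound Methodology

If $n_{\rm aux}\le n\varepsilon^2/\log n$, ignore the sources and run Algorithm 1 at level $r_n$ with any advice.

Otherwise, choose the source $m$ with the largest summand in $n_{\rm aux}$, and partition the cube into bins of side $h=1/\lceil n_{\rm aux}^{1/(2+2d)}\rceil$. We use the Laplace mechanism of Ma et al. (2025) on this fixed partition. For every bin $B$ and arm $k$, each record releases $\mathbf 1\{X\in B,A=k\}$ and $Y\mathbf 1\{X\in B,A=k\}$ with independent Laplace noise of scale $4/\varepsilon_m$.

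Let $\tilde U_{B,k}$ and $\tilde V_{B,k}$ be the respective averages. On $B$, let $\hat f_k$ be $\tilde V_{B,k}/\tilde U_{B,k}$ clipped to $[0,1]$. Run Algorithm 1 at level $r/(3C_1)$ with the advice $\hat\mu(x)\in\arg\max_k\hat f_k(x)$. The parameters $(\gamma,\kappa)$ enter only through the advice, so safety holds even if they are misspecified.

## 4 Conclusions and Discussions

We have determined how far transfer in locally private Lipschitz bandits can be protected against misspecified sources. The price of protection is the additive term $\Psi(r)$. At high privacy and near-minimax safety, it is essentially the regret of a bandit without covariates.

Two questions remain open. First, Theorem 2.6 requires $r\ge r_n$, and $r_n$ contains a logarithm, as does the target-only upper bound of Ma et al. (2025). The logarithm provides the time needed to confirm an alarm. Theorem 2.5 continues to hold below $r_n$, but we do not know whether it is sharp there. Second, the audit uses $\beta$ and the constants of the class. We do not know whether (4) can be attained without knowing $\beta$.

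---

# Supplement

## S.1 Proof of the Lower Bound

### S.1.1 A family of instances

Put $c_0=(C_L/3)\wedge(1/6)$ and $c_1=2^{-d}\wedge C_\beta(c_0/2d)^\beta$. For $0<h\le\bar h:=c_1^{1/(d-\beta)}$, let $J=\lfloor c_1h^{\beta-d}\rfloor$. Then $J\ge1$, $J\asymp h^{\beta-d}$, and $[0,1]^d$ contains $J$ disjoint open cubes $B_1,\dots,B_J$ of side $h$. Define

$$
\phi_j(x)=c_0\,\mathrm{dist}(x,\mathbb R^d\setminus B_j)\le\frac h{12},\qquad\delta=\int\phi_j(x)\,dx=\frac{c_0h^{1+d}}{2(d+1)}.
$$

For $k\ge2$ and $\sigma\in[-1,1]^J$, let $\mathrm P_{k,\sigma}$ have uniform covariates and Bernoulli rewards with means

$$
f_1=\tfrac12,\qquad f_k=\tfrac12+\sum_j(2\sigma_j-1)\phi_j,\qquad f_{k'}=\tfrac12-\sum_j\phi_j\quad(k'\ne1,k).
$$

The law $\mathrm P_0=\mathrm P_{k,0}$ does not depend on $k$, and under it arm 1 is optimal everywhere.

All the means lie in $[1/4,3/4]$ and are $3c_0$-Lipschitz. For $\sigma\in\{-1,0,1\}^J$, we have $g=0$ outside the cubes and $g\ge\phi_j$ on $B_j$. Since $\beta\le1$,

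$$
\mathrm P_X(0<g\le t)\le Jh^d\Big(1\wedge\frac{2dt}{c_0h}\Big)\le Jh^d\Big(\frac{2dt}{c_0h}\Big)^\beta\le C_\beta t^\beta.
$$

Hence these laws belong to $\Lambda(K,\beta)$.

For a fixed $k$, define the *exposures*

$$
u_{t,j}=\int\pi_t(k\mid x)\phi_j(x)\,dx\in[0,\delta],\qquad U_{k,j}=\sum_{t\le n}u_{t,j},\qquad U_k=\sum_jU_{k,j}.
$$

The vector $u_t$ is $\mathcal F_{t-1}$-measurable. If $\sigma_j=1$, every arm other than $k$ has gap at least $\phi_j$ on $B_j$. Consequently,

$$
R_n=\sum_{k\ge2}U_k\ \text{ under }\mathrm P_0,\qquad R_n\ge\sum_{j:\sigma_j=1}(n\delta-U_{k,j})\ \text{ under }\mathrm P_{k,\sigma}.\tag{S1}
$$

### S.1.2 The exposure needed for private testing

The first lemma is known (Asoodeh and Zhang, 2024). We include its short proof.

**Lemma S.1.** *For an $\varepsilon$-LDP channel $\mathsf M$ with $\varepsilon<\infty$, and any laws $\nu,\nu'$, we have $\mathrm{KL}(\nu\mathsf M\|\nu'\mathsf M)\le4\,\mathrm{TV}(\nu,\nu')^2/\omega$.*

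*Proof.* Write $\nu-\nu'=t(\nu_+-\nu_-)$, where $t=\mathrm{TV}(\nu,\nu')$ and $\nu_\pm$ are probability measures. The densities $\rho_\pm=d(\nu_\pm\mathsf M)/d(\nu'\mathsf M)$ lie in $[e^{-\varepsilon},e^\varepsilon]$ and have mean one under $\nu'\mathsf M$. Their variances are therefore at most $(e^\varepsilon-1)(1-e^{-\varepsilon})=1/\omega$. Thus $\mathrm{KL}\le\chi^2=t^2\mathbb E(\rho_+-\rho_-)^2\le4t^2/\omega$. ∎

Lower bounds for interactive private identity testing count users (Amin et al., 2020; Berrett and Butucea, 2020; Acharya et al., 2022). Here users are free, and the learner decides adaptively how to spread a limited exposure over cubes and rounds. We borrow from Acharya et al. (2022) the idea of controlling a test through what has been learned about the individual signs. A maximal inequality handles the dependence between the exposures and the posterior.

**Lemma S.2.** *Fix $k\ge2$, $\varepsilon<\infty$ and a policy in $\Pi(\varepsilon)$ for which $U_k\le b$ on every history. Let $\mathbb P_\sigma$ be the law of the history under $\mathrm P_{k,\sigma}$, and let $\bar{\mathbb P}$ be its average over uniform $\sigma\in\{-1,1\}^J$. Then, whatever $n$ and $J$ are,*

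$$
\mathrm{KL}(\bar{\mathbb P}\,\|\,\mathbb P_0)\le(64\,b\delta/\omega)^2.
$$

*Proof.* Since $u_{t,j}\le\delta$, every history satisfies

$$
\sum_t\|u_t\|_2^2\le b\delta.\tag{S2}
$$

Given $\mathcal F_{t-1}$, let $\nu_t^\sigma$ be the law of the raw record of user $t$. It is affine in $\sigma\in[-1,1]^J$, and $\mathrm{TV}(\nu_t^\sigma,\nu_t^{\sigma'})=2\sum_j|\sigma_j-\sigma_j'|u_{t,j}$. Lemma S.1 gives

$$
\mathrm{KL}(\nu_t^\sigma\mathsf M_t\,\|\,\nu_t^{\sigma'}\mathsf M_t)\le\frac{16}\omega\Big(\sum_j|\sigma_j-\sigma_j'|u_{t,j}\Big)^2.\tag{S3}
$$

Under the mixture, let $\bar\sigma_t=\bar{\mathbb E}[\sigma\mid\mathcal F_t]$. By affinity, the conditional law of message $t$ given $\mathcal F_{t-1}$ is $\nu_t^{\bar\sigma_{t-1}}\mathsf M_t$. The chain rule, (S3) and Cauchy–Schwarz give the first inequality below. The second is (S2), and the third is Doob's $L^2$ inequality for the martingale $(\bar\sigma_t)$:

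$$
\mathrm{KL}(\bar{\mathbb P}\|\mathbb P_0)\le\frac{16}\omega\bar{\mathbb E}\sum_t\|\bar\sigma_{t-1}\|_2^2\|u_t\|_2^2\le\frac{16b\delta}\omega\bar{\mathbb E}\max_{t\le n}\|\bar\sigma_t\|_2^2\le\frac{64b\delta}\omega\bar{\mathbb E}\|\bar\sigma_n\|_2^2.\tag{S4}
$$

Let $\sigma^{(j)}$ be $\sigma$ with coordinate $j$ flipped. We use in turn Pinsker's inequality, independence of the signs, convexity of KL, and the chain rule with (S3):

$$
\bar{\mathbb E}\bar\sigma_{n,j}^2\le2I(\sigma_j;\mathcal F_n)\le2I(\sigma_j;\mathcal F_n\mid\sigma_{-j})\le2^{-J}\sum_\sigma\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^{(j)}})\le\frac{64}\omega\bar{\mathbb E}\sum_tu_{t,j}^2.
$$

Summing over $j$ and using (S2) gives $\bar{\mathbb E}\|\bar\sigma_n\|_2^2\le64b\delta/\omega$. Substitute this into (S4). ∎

### S.1.3 Proof of Theorem 2.5

Let $\pi$ be $r$-safe. We use two values of $h$, and take $r_0$ small enough that both are at most $\bar h$.

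**The private term.** Let $\varepsilon<\infty$. Since $J\delta\asymp h^{1+\beta}$, we may take $h=Cr^{1/(1+\beta)}$ with a constant $C$ for which $J\delta>16r$. Put

$$
b=\frac{\omega}{512\,\delta}\wedge nr.
$$

We claim that $\mathbb E_0U_k\ge b/8$ for every $k\ge2$.

Suppose this fails for some $k$, and let $E=\{U_k\le b\}$. Markov's inequality gives $\mathbb P_0(E)\ge7/8$. Let $\pi'$ follow $\pi$ until the first round in which the proposed rule would take the accumulated exposure above $b$, and let it prescribe arm 1 from that round on. This is a valid policy, because $u_t$ is known before round $t$. Under every instance, the probability of $E$ under $\pi$ equals the probability that $\pi'$ never departs from $\pi$.

Lemma S.2 for $\pi'$ and Pinsker's inequality now give $\bar{\mathbb P}(E)\ge7/8-1/8=3/4$ under $\pi$. With probability at least $1/2$, at least $J/2$ signs are positive. Both events therefore hold with probability at least $1/4$. By (S1), the expected regret averaged over $\sigma$ is at least

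$$
\tfrac14\,(nJ\delta/2-b)>\tfrac14\,(8nr-nr)>nr.
$$

This contradicts safety and proves the claim. Summing over $k$,

$$
\mathbb E_0R_n\ge(K-1)b/8\gtrsim K\big\{\omega r^{-\frac{1+d}{1+\beta}}\wedge nr\big\}.\tag{S5}
$$

**The non-private term.** This part is a two-point argument of the kind used by Lattimore (2015) and Locatelli and Carpentier (2018). Choose $h\asymp r^{1/(1+d)}$ so that $\delta=4r$, and put $b=(16h)^{-1}\wedge(nr/4)$.

Suppose that $\mathbb E_0U_{k,j}<b$ for some $k\ge2$ and some $j$. Let $\sigma=e_j$ be the $j$-th unit vector. The divergence between Bernoulli laws with means $1/2-\phi_j$ and $1/2+\phi_j$ is at most $24\phi_j^2\le2h\phi_j$. The chain rule and data processing give

$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_{e_j})\le2h\,\mathbb E_0U_{k,j}\le1/8,
$$

so the total variation distance is at most $1/4$. Markov's inequality gives $\mathbb P_0(U_{k,j}\le nr)\ge3/4$, and hence $\mathbb P_{e_j}(U_{k,j}\le nr)\ge1/2$. By (S1), the expected regret under $\mathrm P_{k,e_j}$ is at least $3nr/2$, which contradicts safety. Therefore

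$$
\mathbb E_0R_n\ge(K-1)Jb\gtrsim K\big\{r^{-\frac{1+d-\beta}{1+d}}\wedge nr\big\}.\tag{S6}
$$

Take $\mathrm P_0$ from (S5) or (S6), according to which term of (2) is larger. This choice does not depend on $\pi$. ∎

## S.2 Error Analysis

Rounding $r$ upwards preserves $r\ge r_n$ and decreases $\Psi(r)$, so it suffices to treat $r=h_L^{1+\beta}$. The condition $r\ge r_n$ gives $Kh_L^{-2-d}\le n$. Hence $1/r\le n$ and $\lambda(B)\le H$, and there are at most $2n$ pairs of a bin and an arm over all levels. The quantity $v(h_\ell)h_\ell^{1+\beta}$ at least doubles from one level to the next, so (3) gives

$$
\sum_{\ell\le L}KHN_\ell h_\ell^{1+\beta}\lesssim nr.\tag{S7}
$$

Put $\psi_t(x)=t\,\mathbf 1\{0<g(x)\le t\}$. We use the margin condition in the form

$$
\Delta_k(x)\le t\ \Longrightarrow\ \Delta_k(x)\le\psi_t(x),\qquad\int\psi_t\,d\mathrm P_X\le C_\beta t^{1+\beta}.\tag{S8}
$$

Let $B$ be a bin of side $h$. The difference $\theta_k(B)-\theta_{k'}(B)$ is a factor in $[\underline c,\overline c]$ times a weighted average of $f_k-f_{k'}$ over $B$. That function varies by at most $2C_L\sqrt d\,h$ on $B$. With $\tau'=(\tau+1)/\underline c+2C_L\sqrt d\ge1$, it follows that for all $x\in B$,

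$$
\theta_k(B)-\theta_{k'}(B)>(\tau-1)h\ \Longrightarrow\ f_k(x)-f_{k'}(x)>h,\tag{S9}
$$

$$
\theta_k(B)-\theta_{k'}(B)\le(\tau+1)h\ \Longrightarrow\ f_k(x)-f_{k'}(x)\le\tau'h.\tag{S10}
$$

**Lemma S.3.** *The channel of Section 2.3.3 is $\varepsilon$-LDP. For a sufficiently large constant $C_N$ and every integer $s\ge1$, an estimate (6) based on $sN_\ell$ rounds satisfies*

$$
\mathbb P\big(|\hat\theta_k(B)-\theta_k(B)|>h_\ell/2\big)\le\tfrac14\,16^{-s}.
$$

*Proof.* Given $(X,W)$, the output density relative to independent $\mathrm{Bernoulli}(q)$ bits takes values in $\{1,\ 1/(2q),\ 1/(2-2q)\}$. The ratio of any two of these is at most $(1-q)/q=e^\varepsilon$. Averaging over $W$ preserves this bound. For $\varepsilon=\infty$ there is no privacy requirement.

Write $h=h_\ell$ and $p=1/2-q$. Whatever is prescribed outside $B$, each relevant bit is, conditionally on the past, Bernoulli with the same mean $q+ph^d\theta_k(B)\le q+p\overline ch^d$. Bernstein's inequality at deviation $ph^{1+d}/2$ bounds the probability by

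$$
2\exp\Big(-\frac{c\,sN_\ell}{qp^{-2}h^{-2-2d}+p^{-1}h^{-2-d}}\Big).
$$

Since $q/p^2\le8\omega$ and $1/p\le2+4\omega$, the denominator is at most $12v(h)$. ∎

**Lemma S.4.** *The expected regret of the fallback over $n$ rounds is $\lesssim nr$.*

*Proof.* With probability at least $1-2n16^{-H}\ge1-n^{-3}$, every estimate at every level $\ell$ has error at most $h_\ell/2$. On this event, (S9) shows that an arm optimal at $x$ is never removed from a bin containing $x$. By (S10), every arm that survives level $\ell$ in $B_\ell(x)$ then has $\Delta_k(x)\le\tau'h_\ell$. By (S8), the regret per round is $\lesssim h_\ell^{1+\beta}$ during level $\ell$, and $\lesssim r$ after level $L$. Now use (S7) and $nr\ge1$. ∎

We analyse the audit as though it continued beyond round $n$ on further users. This can only increase the regret of the duels and the probability of an alarm. Write $\mathbb P'$ for probability conditional on the probes.

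For a duel with challenger $k$ in a level-$\ell$ bin $B$, let $D=\theta_k(B)-\theta_{a(B)}(B)$. Define $\hat D_s$ after the duel has stopped by appending independent bits. Conditionally on the history at the start of the duel, Lemma S.3 gives

$$
\mathbb P'(|\hat D_s-D|>h_\ell)\le\tfrac12\,16^{-s}.\tag{S11}
$$

Call the duel *accurate* if $|\hat D_s-D|\le h_\ell$ for all $s\ge\lambda(B)$. It is inaccurate with conditional probability at most $16^{-\lambda(B)}$.

**Lemma S.5.** *Fix the probes, a point $x$, an arm $k$, and an arm $k^*$ that is optimal at $x$. Let $F_j$ be the event that an inaccurate duel with challenger $k$ or $k^*$ is run in $B_j(x)$. Then $\mathbb P'(F_j)\le2\cdot16^{-\lambda(B_j(x))}$.*

*Suppose that $B_j(x)$ is audited, that none of $F_0,\dots,F_j$ occurs, and that no alarm is raised up to and including level $j$. If $k$ is active in $B_j(x)$ at the end of level $j$, then $\Delta_k(x)\le2\tau'h_j$.*

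*Proof.* The first statement is a union bound over two duels.

By (S9), an accurate duel in a bin containing $x$ cannot remove $k^*$. Thus $k^*$ is active at level $j$. Let $a=a(B_j(x))$. Either $k^*=a$, or the duel of $k^*$ stopped with $\hat D_s\le\tau h_j$. In both cases $f_{k^*}(x)-f_a(x)\le\tau'h_j$, by (S10). Likewise, either $k=a$, or the duel of $k$ stopped with $\hat D_s\ge-\tau h_j$. Hence $f_a(x)-f_k(x)\le\tau'h_j$. Add the two inequalities. ∎

**Lemma S.6.** *There are non-random functions $G_\ell\ge0$ with $\int G_\ell\,d\mathrm P_X\lesssim h_\ell^{1+\beta}$ and the following property. Let $B$ be an audited level-$\ell$ bin. Let $V_{B,k}$ be the event that the audit reaches level $\ell$ with $k$ active in $B$. Then*

$$
\Delta_k(x)\,\mathbb P'(V_{B,k})\le G_\ell(x)\qquad\text{for all }x\in B,\ k\in[K].
$$

*Proof.* On $V_{B,k}$, let $j$ be the first index below $\ell$ at which $F_j$ occurs, and let $j=\ell$ if there is none. Then $\Delta_k(x)\le4\tau'h_j$. This is trivial for $j=0$, and otherwise follows from Lemma S.5 at level $j-1$.

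Since $i(B_j(x))\le i(B)\le h_\ell/r$, we have $\lambda(B_j(x))\ge\ell-j$. By (S8) and Lemma S.5, we may take

$$
G_\ell=2\sum_{j=0}^\ell16^{-(\ell-j)}\psi_{4\tau'h_j}.
$$

The bound on the integral follows from (S8) and $h_j^{1+\beta}\le4^{\ell-j}h_\ell^{1+\beta}$. ∎

## S.3 Proof of the Upper Bound

We prove Theorem 2.6. Privacy follows from Lemma S.3, since each user sends one message.

Write $\eta=\eta(\mu)$. Let $T$ be the number of rounds before the switch to the fallback, with $T=\infty$ if there is no alarm. Let $R_{\rm duel}$ be the regret incurred inside bins while duels run there. The fallback uses fresh users, so Lemma S.4 gives

$$
\mathbb ER_n\le\eta\,\mathbb E(n\wedge T)+\mathbb ER_{\rm duel}+Cnr\,\mathbb P(T<\infty).\tag{S12}
$$

The variables $\xi_i=\Delta_{a_i}(x_i)$ are i.i.d. copies of a variable $\xi\in[0,1]$ with $\eta/\overline c\le\mathbb E\xi\le\eta/\underline c$.

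**Step 1: good advice rarely causes an alarm.** Let $\mathcal G=\{\xi_i<ir\text{ for all }i\}$, an event determined by the probes. Then

$$
\mathbb P(\mathcal G^c)\le1\wedge\sum_{i\ge1}\mathbb P(\xi\ge ir)\le1\wedge\frac{\mathbb E\xi}r\lesssim\frac{\eta\wedge r}r.\tag{S13}
$$

On $\mathcal G$, an arm marked in a level-$\ell$ bin has gap below $h_\ell$ at some point of that bin. By (S9), every duel then has $D\le(\tau-1)h_\ell$, and every duel with a marked challenger also has $D\ge-(\tau-1)h_\ell$. A suspicious estimate must therefore have error above $h_\ell$.

By (S11), on $\mathcal G$ and conditionally on the history at its start, a duel in $B$ lasts at most $2\lambda(B)$ blocks in expectation. It raises an alarm with probability at most $16^{-H}$. There are at most $2n$ duels, so

$$
nr\,\mathbb P(T<\infty)\le nr\{\mathbb P(\mathcal G^c)+n^{-3}\}\lesssim n(\eta\wedge r)+1.\tag{S14}
$$

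**Step 2: the regret of the duels.** A block of the duel with challenger $k$ in $B$ costs $N_\ell\int_B(\Delta_k+\Delta_{a(B)})\,d\mathrm P_X$. The duel runs only on $V_{B,k}\cap V_{B,a(B)}$, an event determined before it starts. The arm $a(B)$ is determined by the probes.

We apply Lemma S.6 to both arms. We bound the expected number of blocks by $H$ on $\mathcal G^c$ and by $2\lambda(B)$ on $\mathcal G$. This gives

$$
\mathbb ER_{\rm duel}\le2K\sum_{\ell\le L}N_\ell\int\big\{H\,\mathbb P(\mathcal G^c)+2\,\mathbb E\lambda(B_\ell(x))\big\}G_\ell(x)\,d\mathrm P_X(x).
$$

By (S7) and (S13), the part involving $H$ is $\lesssim n(\eta\wedge r)$.

For the other part, put $z_\ell=h_\ell^{1+d}/r$. For a level-$\ell$ bin $B$ and an integer $j\ge0$, the event $\lambda(B)\ge1+j$ requires a probe in $B$ with index at most $2^{-j}h_\ell/r$. Hence

$$
\mathbb E\lambda(B)\le\sum_{j\ge0}(1\wedge2^{-j}z_\ell)\le4\,(z_\ell\wedge\sqrt{z_\ell}).
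$$

Let $h_\circ=r^{1/(1+d)}$. This part is then at most a constant times

$$
K\sum_{\ell\le L}v(h_\ell)h_\ell^{1+\beta}(z_\ell\wedge\sqrt{z_\ell})\le K\Big\{\sum_{h_\ell\le h_\circ}\frac{h_\ell^\beta}r+\sum_{h_\ell>h_\circ}\frac{h_\ell^{\beta-(1+d)/2}}{\sqrt r}+\omega\sum_{\ell\le L}\frac{h_\ell^{\beta-d}}r\Big\}.
$$

The three sums are geometric, because $\beta>0$, $2\beta<1+d$ and $\beta<d$. The first two are $\lesssim h_\circ^\beta/r=r^{-(1+d-\beta)/(1+d)}$. The third term is $\lesssim\omega h_L^{-1-d}=\omega r^{-(1+d)/(1+\beta)}$. Therefore

$$
\mathbb ER_{\rm duel}\lesssim n(\eta\wedge r)+\Psi(r).\tag{S15}
$$

**Step 3: bad advice is abandoned in time.** We show that

$$
\eta\,\mathbb E(n\wedge T)\lesssim n(\eta\wedge r).\tag{S16}
$$

The bound $n\eta$ is immediate. By (S8) and Assumption 2.2, there is a constant $C_*\ge1$ such that

$$
\mathbb E[\xi\mathbf 1\{\xi\le4\tau'h\}]\le C_*h^{1+\beta}\qquad\text{for all }h>0.
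$$

If $\mathbb E\xi<2C_*r$, then $n\eta\lesssim nr$ and we are done.

Otherwise, let $\ell\le L$ be the first level with $\mathbb E\xi\ge2C_*h_\ell^{1+\beta}$. Since $\mathbb E\xi\le1$, we have $\ell\ge1$, and so $\mathbb E\xi\le8C_*h_\ell^{1+\beta}$. Put $w=(h_\ell^{1+\beta}/r)^{1/2}\ge1$. Then

$$
\eta\asymp w^2r,\qquad wr\le h_\ell,\qquad\mathbb E[\xi\mathbf 1\{\xi>4\tau'h_\ell\}]\ge w^2r.
$$

Call probe $i$ a *witness* if $\xi_i>4\tau'(wir\vee h_\ell)$. When $\xi>4\tau'h_\ell$, the number $y=\xi/(4\tau'wr)$ lies in $(1,1/r]$, and at least $y/2$ positive integers are smaller than $y$. Thus

$$
\sum_i\mathbb P(i\text{ is a witness})\ge\frac{\mathbb E[\xi\mathbf 1\{\xi>4\tau'h_\ell\}]}{8\tau'wr}\ge\frac w{8\tau'}.
$$

By independence, the probability that there is no witness is at most $e^{-w/(8\tau')}\lesssim w^{-2}$.

Now fix probes that include a witness $i$. Let $j\in\{0,\dots,\ell\}$ be the largest level with $h_j\ge wir\vee h_\ell$. Then $\xi_i>2\tau'h_j$. Probe $i$ is retained through level $j$, so $a_i$ is marked, and is never removed, in $B_0(x_i),\dots,B_j(x_i)$.

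Apply Lemma S.5 with $(x,k)=(x_i,a_i)$. An alarm is raised by level $j$ unless one of $F_0,\dots,F_j$ occurs. For $j'\le j$,

$$
\lambda(B_{j'}(x_i))\ge\log_2\frac{h_{j'}}{ri}\ge\log_2w+j-j'.
$$

These events therefore have total conditional probability at most $3w^{-4}$.

It follows that an alarm is raised by level $\ell$, except with probability $\lesssim w^{-2}$. Using $\eta\lesssim h_j^{1+\beta}$ for $j\le\ell$, together with (S7), we obtain

$$
\eta\,\mathbb E(n\wedge T)\lesssim\eta\sum_{j\le\ell}KHN_j+\eta nw^{-2}\lesssim nr.
$$

This proves (S16).

Substitute (S14)–(S16) into (S12), and use $\Psi(r)\ge1$. This gives the regret bound, and safety follows from (3). ∎

## S.4 Proofs for Auxiliary Data

*Proof of Theorem 3.1.* For fixed $K$ and $M$ and budgets at most one, Theorem 3.3 of Ma et al. (2025) implies that every private transfer policy satisfies

$$
\sup_{\Lambda(K,\beta,\gamma,\kappa)}\mathbb ER_n\gtrsim n(n\varepsilon^2+n_{\rm aux})^{-\alpha}.
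$$

For the second term, take $\mathrm P_0$ from Theorem 2.5. Give every source uniform covariates, the uniform behavior policy and the reward laws of $\mathrm P_0$. With target $\mathrm P_0$, this instance belongs to $\Lambda(K,\beta,\gamma,\kappa)$.

Hold these source laws fixed while the target varies. The source messages then act as a random seed, so an $r$-safe transfer policy becomes an $r$-safe policy in the sense of Definition 2.4. By Theorem 2.5 and (3), its regret under $\mathrm P_0$ is $\gtrsim\Psi(r)\asymp\varepsilon^{-2}r^{-(1+d)/(1+\beta)}$. The larger of the two lower bounds is at least half their sum. ∎

*Proof of Theorem 3.2.* The vector released by a source record has $\ell_1$-sensitivity at most four, so its channel is $\varepsilon_m$-LDP. Safety follows from Theorem 2.6, applied conditionally on the advice.

Since $r_n\le1$ and $\varepsilon\le1$, we have $n\varepsilon^2/\log n\gtrsim1$ and $r_n\asymp(n\varepsilon^2/\log n)^{-\alpha}$. This settles the case $n_{\rm aux}\le n\varepsilon^2/\log n$.

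In the other case, $h\asymp n_{\rm aux}^{-1/(2+2d)}$. The chosen summand is at least $n_{\rm aux}/M$, so

$$
\kappa_mh^{1+d+\gamma_m}\asymp(n_m\varepsilon_m^2)^{-1/2}.
$$

Fix a bin $B$ and an arm $k$, and drop these subscripts. Applying (7) to a ball inside $B$ gives $\mathbb E\tilde U\gtrsim\kappa_mh^{d+\gamma_m}$. The ratio $\bar f=\mathbb E\tilde V/\mathbb E\tilde U\in[0,1]$ is a weighted average of $f_k^{\mathrm Q_m}$ over $B$. It is therefore within $\zeta+C_L\sqrt d\,h$ of $f_k(x)$ for every $x\in B$. Let

$$
t=\frac{|\tilde U-\mathbb E\tilde U|\vee|\tilde V-\mathbb E\tilde V|}{\mathbb E\tilde U}.
$$

Then $|\hat f_k-\bar f|\le4t$. This follows by direct calculation when $t\le1/2$, and from the clipping otherwise. Both averages have fourth central moment $\lesssim(n_m\varepsilon_m^2)^{-2}$, so $\mathbb Et^4\lesssim h^4$.

Put $h'=h+\zeta$ and $e(x)=\max_k|\hat f_k(x)-f_k(x)|$. We have shown that $\mathbb Ee(x)^4\lesssim h'^4$, uniformly in $x$. The advised arm has gap at most $2e(x)$. Splitting this gap dyadically, and using (S8) and Markov's inequality,

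$$
\mathbb E\eta(\hat\mu)\le\int\Big\{\psi_{h'}(x)+\sum_{i\ge1}\psi_{2^ih'}(x)\,\mathbb P\big(2e(x)>2^{i-1}h'\big)\Big\}d\mathrm P_X(x)\lesssim h'^{1+\beta}\sum_{i\ge0}2^{i(1+\beta)-4i}.
$$

Hence $\mathbb E[\eta(\hat\mu)\wedge r]\lesssim n_{\rm aux}^{-\alpha}+(\zeta^{1+\beta}\wedge r)$. Taking expectations over the advice in Theorem 2.6 completes the proof. ∎
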